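# A CONDITIONAL LIKELIHOOD APPROACH TO PSEUDO EMPIRICAL LIKELIHOOD FOR STRATIFIED SAMPLES WITH NONRESPONSE

Claude

*Autonomous unpublished manuscript*

Suppose that a survey variable $Y$ is missing at random given a categorical variable $Z$, and that $Z$ given $Y$ follows a smooth parametric model. Fang, Hong and Shao (2009) proposed pseudo empirical likelihood estimators of the model parameter, the population mean and the cell means. Their main theorem gives asymptotic normality under a superpopulation model with a fixed number of strata and vanishing sampling fractions. We give a short proof of that theorem in the same setting. The pseudo empirical likelihood is exactly a conditional likelihood with estimated response rates, so that one first-order expansion handles all the estimators and yields explicit variances. For the model parameter, our conditions are weaker than the original ones. For the means, we assume that $Y$ has a finite second moment, and we prove positivity of the limiting variances under a nondegeneracy condition. The original statement omits these two provisos, and examples show that it fails without them.

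**1. Introduction.** Most surveys fail to record the variable of interest $Y$ for some sampled units. Often a categorical variable $Z$, with values $z_1,\ldots,z_s$, is recorded for every unit, and the response indicator $\delta$ may be taken to be independent of $Y$ given $Z$. Then $Y$ is missing at random (MAR) in the sense of Rubin (1976). Reweighting each category separately is valid, but it is imprecise for categories with few respondents. Fang, Hong and Shao (2009), hereafter FHS, share information between categories through a parametric model for $Z$ given $Y$, leaving the distribution of $Y$ unrestricted. Their Theorem 1 asserts the asymptotic normality of the resulting maximum pseudo empirical likelihood estimators (MPELE) of the model parameter, the population mean and the cell means.

The proof in FHS, which is the only one we know, has two drawbacks:

1. It expands the denominators of the empirical likelihood weights by hand around their limits. The score is split into four sums and the Hessian into three more, remainders are bounded uniformly over the sample, and the delta method is applied to a vector with more than $s^2$ components. The means require another expansion of this kind.
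2. The variances are expressed through auxiliary functions, one of which is not written out. Their positivity is part of the statement but is not verified.

Our aim is a proof free of both drawbacks. We observe that each denominator is, exactly and in every sample, a multiple of the fitted probability of response given $Y$. The score and the means are therefore built from averages of fixed smooth functions evaluated at an estimated parameter. One application of the mean value theorem expands all of them, and conditioning settles positivity. We work with the design and model of FHS. For the means, we add the assumption that $Y$ has a finite second moment, which their proof uses tacitly, and we exclude a degenerate case from the positivity claim. Their separate theorems on the bootstrap and on imputation are not treated here.

The ingredients have a long history. The MPELE combines the empirical likelihood of Owen (1988), the survey weighting of Chen and Sitter (1999) and the plug-in principle of Gong and Samaniego (1981); Fang, Hong and Shao (2010) develop a version for nonignorable nonresponse. The conditional likelihood that we obtain is a survey-weighted form of that of Manski and McFadden (1981). Breslow and Cain (1988) and Wild (1991), the closest work outside the survey literature, studied it with estimated selection probabilities. Its relation to profile likelihood appears in Scott and Wild (1997) and Lawless, Kalbfleisch and Wild (1999), and Che, Han and Lawless (2022) give a recent account. Finding the effect of an estimated nuisance parameter by differentiating an unbiasedness identity is also a known device; see Pierce (1982), Newey and McFadden (1994), Robins, Rotnitzky and Zhao (1994) and Lok (2021). Our contribution is the exact reduction of the FHS estimators to this form and the short proof that results. No theorem from these papers is used.

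Section 2 defines the estimators and states the theorem. Section 3 gives the reduction and the variance formulas. Section 4 shows that the two provisos for the means cannot be dropped. The regularity conditions and proofs are in the Appendix.

**2. Pseudo empirical likelihood.** The population has a fixed number $H$ of strata, of sizes $N_h$. Put $N=\sum_hN_h$ and $W_h=N_h/N$. Each unit carries a triple $(Y,Z,\delta)$. The triples are independent, identically distributed within strata, and independent of the selection of the sample. In stratum $h$ we write $P_h$ and $E_h$ for probability and expectation, and $F_h$ for the unknown distribution of $Y$. The model, including MAR, is

$$
P_h(Z=z_j\mid Y=y)=f_h(y,z_j,\beta_0),\qquad P_h(\delta=1\mid Y,Z)=\phi_h(Z). \tag{1}
$$

The known functions $f_{hj}(y,\beta)=f_h(y,z_j,\beta)$ sum to one over $j=1,\ldots,s$. They are positive, as is implicit in FHS, who differentiate their logarithms. The vector $\beta_0$ and the response rates $\phi_{hj}=\phi_h(z_j)$ are unknown.

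Independently across strata, $n_h$ draws are made, either with equal probabilities without replacement or with arbitrary nonrandom probabilities with replacement. We let $n=\sum_hn_h$, and assume that $n_h\to\infty$ and $n_h/N_h\to0$. If $q_{hi}$ is the expected number of times a unit is drawn, its weight is $w_{hi}=(Nq_{hi})^{-1}$; this is the choice that makes weighted sums design unbiased.

Let $I_j$ be the indicator of $Z=z_j$. Sums over $k$ always run from $1$ to $s$. With $i$ indexing the draws, define

$$
w_{h+}=\sum_{i=1}^{n_h}w_{hi},\qquad \mathbb P_h\psi=\frac1{w_{h+}}\sum_{i=1}^{n_h}w_{hi}\,\psi(Y_{hi},Z_{hi},\delta_{hi}),
$$

and let $\hat\pi_{hk}=\mathbb P_hI_k$ and $a_{hk}=w_{h+}\mathbb P_h\{(1-\delta)I_k\}$. FHS give each respondent the mass

$$
p_{hi}(\beta)=\frac{w_{hi}}{w_{h+}-\sum_k(a_{hk}/\hat\pi_{hk})f_{hk}(Y_{hi},\beta)} \tag{2}
$$

and estimate $\beta$ from the pseudo empirical log-likelihood

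$$
l(\beta)=\sum_h\Big[\sum_{i:\,\delta_{hi}=1}w_{hi}\log\{f_h(Y_{hi},Z_{hi},\beta)p_{hi}(\beta)\}+\sum_ka_{hk}\log\hat\pi_{hk}\Big],
$$

which they denote by $l(\beta,\hat\pi)$.

Let $\bar Y_j$ be the finite population mean of $Y$ among units with $Z=z_j$. To treat the overall mean at the same time, put $I_0=f_{h0}=1$ and $\bar Y_0=\bar Y$, the mean over all $N$ units. Given $\hat\beta$, the MPELE of $\bar Y_j$ is

$$
\hat{\bar Y}_j=\frac{\sum_hW_h\sum_{i:\,\delta_{hi}=1}p_{hi}(\hat\beta)f_{hj}(Y_{hi},\hat\beta)Y_{hi}}{\sum_hW_h\sum_{i:\,\delta_{hi}=1}p_{hi}(\hat\beta)f_{hj}(Y_{hi},\hat\beta)},\qquad j=0,\ldots,s. \tag{3}
$$

With $c_h=\lim W_h$, the superpopulation counterpart of $\bar Y_j$ is $\mu_j=\sum_hc_hE_h(YI_j)/\pi_j$, where $\pi_j=\sum_hc_hE_hI_j>0$.

THEOREM 1. *Assume the design above, model (1) and conditions* (i)–(v) *of the Appendix.*

(a) *There is a sequence $\hat\beta=\hat\beta_n$ with $\|\hat\beta-\beta_0\|\le n^{-1/3}$ such that*

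$$
P\{l'(\hat\beta)=0\}\to1\quad\text{and}\quad\sqrt n(\hat\beta-\beta_0)\to_dN(0,\Lambda),
$$

*where the matrix $\Lambda$, given in (8), is positive definite.*

(b) *If also $E_hY^2<\infty$ for every $h$, then*

$$
\sqrt n(\hat{\bar Y}_j-\bar Y_j)\to_dN(0,\sigma_j^2),\qquad j=0,\ldots,s,
$$

*with $\sigma_j^2$ given in (9). Moreover, $\sigma_j^2>0$ unless $(Y-\mu_j)f_{hj}(Y,\beta_0)$ is almost surely constant within every stratum.*

Thus the variance $\sigma_0^2$ for the overall mean, called $\sigma^2$ in FHS, is positive as soon as one $F_h$ is nondegenerate. For a cell mean, it is enough that in some stratum $Y$ falls on each side of $\mu_j$ with positive probability.

**3. Conditional likelihood.** Let $\hat\phi_{hk}=\mathbb P_h(\delta I_k)/\mathbb P_hI_k$ be the weighted response rate in a cell. Write $\phi_h$ and $\hat\phi_h$ for the vectors of true and estimated rates. For $\theta=(\beta,\alpha)$ with $\alpha\in(0,\infty)^s$, define

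$$
\rho_h(y,\theta)=\sum_k\alpha_kf_{hk}(y,\beta).
$$

At the true value $\theta_h=(\beta_0,\phi_h)$, this is $P_h(\delta=1\mid Y=y)$. From now on, functions are evaluated at $\theta_h$ unless otherwise indicated, a dot denotes differentiation in $\beta$, and $\tau$ denotes transposition.

By definition, $a_{hk}/\hat\pi_{hk}=w_{h+}(1-\hat\phi_{hk})$. Since $\sum_kf_{hk}=1$, formula (2) becomes

$$
p_{hi}(\beta)=\frac{w_{hi}}{w_{h+}\,\rho_h(Y_{hi},\beta,\hat\phi_h)}. \tag{4}
$$

Hence, up to a term free of $\beta$, $l(\beta)$ is the weighted log-likelihood of $Z$ given $Y$ and $\delta=1$, with $\hat\phi_h$ in place of $\phi_h$. Its gradient is

$$
l'(\beta)=\sum_hw_{h+}\mathbb P_h\{\delta S_h(\beta,\hat\phi_h)\},\qquad S_h(y,z,\theta)=\frac{\dot f_h(y,z,\beta)}{f_h(y,z,\beta)}-\frac{\dot\rho_h(y,\theta)}{\rho_h(y,\theta)}. \tag{5}
$$

Similarly, put $b_{hj}=(y-\mu_j)f_{hj}(y,\beta)$ and $u_{hj}=b_{hj}/\rho_h$. Then (3) and (4) give

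$$
\hat{\bar Y}_j-\mu_j=\frac{\sum_hW_h\mathbb P_h(\delta u_{hj})}{\sum_hW_h\mathbb P_h(\delta f_{hj}/\rho_h)}, \tag{6}
$$

with the functions in stratum $h$ evaluated at $(\hat\beta,\hat\phi_h)$.

Every average in (5) and (6) has the form $\mathbb P_h(\delta u)$. We shall see that, to first order, estimating the response rates replaces $\delta u$ by

$$
A_hu=\delta u-\{\delta-\phi_h(Z)\}E_h(u\mid Z). \tag{7}
$$

This leads to the variance formulas. Let $\gamma_h=c_h^2d_h/k_h>0$, with the constants of conditions (i) and (ii). Put $\eta_h=A_hS_h$, $U=\sum_hc_hE_h(\delta S_hS_h^\tau)$ and $D_j=\sum_hc_hE_h(\delta\dot u_{hj})$. Then

$$
\Lambda=U^{-1}\Big\{\sum_h\gamma_hE_h(\eta_h\eta_h^\tau)\Big\}U^{-1} \tag{8}
$$

and

$$
\sigma_j^2=\pi_j^{-2}\sum_h\gamma_hE_h\xi_{hj}^2,\qquad \xi_{hj}=A_hu_{hj}-E_hb_{hj}+D_j^\tau U^{-1}\eta_h. \tag{9}
$$

In particular, $\sigma_j^2$ vanishes exactly when every $\xi_{hj}$ is zero almost surely.

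**4. Counterexamples.** The two examples below use simple random sampling without replacement, full response, $s=2$ and $\beta_0=1$, so that $p_{hi}=1/n_h$. Both satisfy all six regularity conditions of FHS, because $\dot f_{h1}$ is positive and all the functions they require to be dominated are bounded near $\beta_0$.

1. *A moment condition is needed.* Let $H=1$, let $Y$ be standard Cauchy, and let $f_{11}(y,\beta)=\beta/(2+y^2)$. Then $\hat{\bar Y}_0$ is the sample mean. Its error $\hat{\bar Y}_0-\bar Y$ is $1-n/N$ times the difference between the means of the sampled and unsampled units. This is Cauchy with scale $2(1-n/N)$, so the estimator is not even consistent.

2. *A limiting variance can vanish, even for continuous $Y$.* Let $H=2$, $N_1=N_2$ and $n_1=n_2$. Let $Y$ be uniform on $[2,3]$ in one stratum and on $[-3,-2]$ in the other, and let $f_{h1}(y,\beta)=\beta/\max(|y|,2)$. Then $Yf_{h1}(Y,\hat\beta)$ equals $\hat\beta$ in the first stratum and $-\hat\beta$ in the second. Hence $\hat{\bar Y}_1=0$ in every sample. Since $\mu_1=0$ and $\bar Y_1=O_p(N^{-1/2})$, we get $\sigma_1^2=0$.

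## APPENDIX

REGULARITY CONDITIONS FOR THEOREM 1. The following hold for all $h$ and $k$.

(i) $n_h/n\to k_h>0$ and $W_h=c_h+o(n^{-1/2})$ with $c_h>0$.

(ii) $\max_{i\le N_h}n_h/(Nq_{hi})=O(1)$ and $N_h^{-2}\sum_{i=1}^{N_h}n_h/q_{hi}\to d_h$.

(iii) On a neighborhood of $\beta_0$, $f_{hk}(y,\cdot)$ has two continuous derivatives, and $\|\partial^2\log f_{hk}/\partial\beta\,\partial\beta^\tau\|$, $\|\ddot f_{hk}\|$ and $\|\dot f_{hk}\|^2$ are at most $g(y)$, where $E_hg(Y)<\infty$.

(iv) The matrix $\sum_h\sum_kE_h(\dot f_{hk}\dot f_{hk}^\tau)$ is positive definite.

(v) $\phi_{hk}>0$.

Conditions (i), (ii) and (v) are those of FHS. Conditions (iii) and (iv) follow from theirs, which dominate higher powers and require a positive definite summand in each stratum. Their condition (vi), on $\|y\dot f_{hk}\|^2$, is not needed. Since $\sum_iq_{hi}=n_h$, the Cauchy–Schwarz inequality gives $d_h\ge1$.

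The first lemma is the standard law of large numbers and central limit theorem for this design. FHS use these facts without proof; we include one for completeness.

LEMMA A.1. *Assume* (i) *and* (ii). *Then $w_{h+}\to_pc_h$, and $\mathbb P_h\psi\to_pE_h\psi$ whenever $E_h|\psi|<\infty$. If $E_h\psi_h=0$ and $E_h\|\psi_h\|^2<\infty$ for each $h$, then*

$$
\sqrt n\sum_hc_h\mathbb P_h\psi_h\to_dN\Big(0,\sum_h\gamma_hE_h(\psi_h\psi_h^\tau)\Big).
$$

PROOF. Fix $h$. For population unit $i$, let $\psi_i$ be the value of $\psi$ and put $v_i=n_h/(N_hq_{hi})$. Then $v_i\le C$ for a constant $C$, and $N_h^{-1}\sum_iv_i\to d_h$. Let $T\psi$ be the unweighted average of $v_i\psi_i$ over the draws, so that $w_{h+}=W_hT1$ and $\mathbb P_h\psi=T\psi/T1$. By independence of the strata and the Cramér–Wold device, it suffices to prove, for real $\psi$ satisfying the respective hypotheses, that $T\psi\to_pE_h\psi$ and $\sqrt{n_h}\,T\psi\to_dN(0,d_hE_h\psi^2)$. Without replacement, $v_i=d_h=1$ and the sampled triples are i.i.d., so both limits are classical.

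With replacement, a draw selects unit $i$ with probability $1/(N_hv_i)$. Given the population, $T\psi$ averages $n_h$ i.i.d. terms with mean $\bar\psi=N_h^{-1}\sum_i\psi_i$ and second moment $M=N_h^{-1}\sum_iv_i\psi_i^2$. For bounded $\psi$, Chebyshev's inequality gives $T\psi\to_pE_h\psi$ and $M\to_pd_hE_h\psi^2$. Because $E|T\psi|\le E_h|\psi|$ and $EM\le CE_h\psi^2$, truncation extends these limits to integrable and square integrable $\psi$, respectively.

If $\psi$ is centered and square integrable, then $\sqrt{n_h}\,\bar\psi\to_p0$, since $n_h/N_h\to0$. The conditional characteristic function of $\sqrt{n_h}\,T\psi$ at $t$ is

$$
\{1+(\mathrm it\sqrt{n_h}\,\bar\psi-t^2M/2+R)/n_h\}^{n_h},
$$

where $E|R|\le E_h\min(Ct^2\psi^2,\,C^2|t\psi|^3/\sqrt{n_h})\to0$. It therefore tends to $\exp(-t^2d_hE_h\psi^2/2)$ in probability, and bounded convergence removes the conditioning. □

By Lemma A.1 and (v), with probability tending to one every cell of every stratum contains a respondent, so that (2)–(6) are well defined. Off this event we set $\hat\beta=\beta_0$ and define the other estimators arbitrarily.

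LEMMA A.2. *Assume* (1), (i), (ii) *and* (v). *Let the real function $u(y,z,\theta)$ be integrable at $\theta_h$ and continuously differentiable in $\theta$ near $\theta_h$, with gradient dominated there by an integrable function. Suppose that*

$$
m(y,\beta)=\sum_k\alpha_kf_{hk}(y,\beta)\,u(y,z_k,\theta) \tag{10}
$$

*does not depend on $\alpha$. Then*

$$
E_h(A_hu\mid Y,Z)=\phi_h(Z)u,\qquad E_h(A_hu\mid Y)=m(Y,\beta_0), \tag{11}
$$

*and, for any sequence $\tilde\beta\to_p\beta_0$,*

$$
\mathbb P_h\{\delta u(\tilde\beta,\hat\phi_h)\}=\mathbb P_hA_hu+\{E_h(\delta\dot u)+o_p(1)\}^\tau(\tilde\beta-\beta_0)+o_p(n^{-1/2}). \tag{12}
$$

PROOF. The identities (11) follow at once from (1), (7) and (10). By Lemma A.1,

$$
\hat\phi_{hk}-\phi_{hk}=\frac{\mathbb P_h\{(\delta-\phi_{hk})I_k\}}{E_hI_k+o_p(1)}=O_p(n^{-1/2}), \tag{13}
$$

so $\tilde\theta=(\tilde\beta,\hat\phi_h)\to_p\theta_h$. Write $\nabla$ for the gradient in $\theta$, and let $\omega_\varepsilon$ be the supremum of $\|\nabla u(\theta)-\nabla u(\theta_h)\|$ over $\|\theta-\theta_h\|\le\varepsilon$. Then $\mathbb P_h\omega_\varepsilon\to_pE_h\omega_\varepsilon$, and $E_h\omega_\varepsilon\to0$ as $\varepsilon\to0$ by dominated convergence. The mean value theorem thus gives

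$$
\mathbb P_h\{\delta u(\tilde\theta)\}=\mathbb P_h(\delta u)+\{E_h(\delta\nabla u)+o_p(1)\}^\tau(\tilde\theta-\theta_h).
$$

Differentiating (10) in $\alpha_k$ and integrating over $F_h$ yields $E_h(\delta\,\partial u/\partial\alpha_k)=-E_h(uI_k)$. By (13), the $\alpha$ coordinates therefore contribute

$$
-\sum_kE_h(u\mid Z=z_k)\,\mathbb P_h\{(\delta-\phi_{hk})I_k\}+o_p(n^{-1/2}).
$$

Adding this to $\mathbb P_h(\delta u)$ gives $\mathbb P_hA_hu+o_p(n^{-1/2})$, which proves (12). □

PROOF OF THEOREM 1.

**Step 1.** *Expansion of the score.* Near $\theta_h$, the function $\rho_h\ge\min_k\alpha_k$ is bounded away from zero. By (iii), the derivatives

$$
\dot S_h=\frac{\partial^2\log f_h}{\partial\beta\,\partial\beta^\tau}-\frac{\ddot\rho_h}{\rho_h}+\frac{\dot\rho_h\dot\rho_h^\tau}{\rho_h^2},\qquad \frac{\partial S_h}{\partial\alpha_k}=\frac{f_{hk}\dot\rho_h}{\rho_h^2}-\frac{\dot f_{hk}}{\rho_h}
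$$

are bounded there by a multiple of $1+g(y)$. Also, identically in $\theta$,

$$
\sum_k\alpha_kf_{hk}S_h(y,z_k,\theta)=\dot\rho_h-\dot\rho_h=0.
$$

Differentiate this finite sum in $\beta$, substitute $\dot f_{hk}=f_{hk}\{S_h(y,z_k,\theta)+\dot\rho_h/\rho_h\}$, and integrate over $F_h$ at $\theta=\theta_h$. The result is the information identity $E_h(\delta S_hS_h^\tau)=-E_h(\delta\dot S_h)$. In view of (v), it shows that $S_h$, and hence $\eta_h$, is square integrable.

Lemma A.2 now applies to each coordinate of $S_h$, with $m=0$. In particular, $E_h(\eta_h\mid Y)=0$. By (5) and Lemma A.1, whenever $\tilde\beta\to_p\beta_0$,

$$
l'(\tilde\beta)=\sum_hc_h\mathbb P_h\eta_h-\{U+o_p(1)\}(\tilde\beta-\beta_0)+o_p(n^{-1/2}), \tag{14}
$$

and the first term on the right is $O_p(n^{-1/2})$.

**Step 2.** *Positive definiteness of $U$ and $\Lambda$.* If $t^\tau Ut=0$, then $t^\tau\dot f_{hk}=f_{hk}\,t^\tau\dot\rho_h/\rho_h$ almost surely for all $h$ and $k$. Summing over $k$ and using $\sum_k\dot f_{hk}=0$ gives $t^\tau\dot\rho_h=0$. So every $t^\tau\dot f_{hk}$ vanishes, and $t=0$ by (iv).

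Next, if $t^\tau\eta_h=0$ almost surely for all $h$, then $\phi_h(Z)t^\tau S_h=0$ by (11). Hence $t^\tau Ut=0$, and again $t=0$. Thus the middle factor in (8) is positive definite, and so is $\Lambda$.

**Step 3.** *Proof of* (a). For large $n$, let $\hat\beta$ be a measurable maximizer of the continuous function $l$ on the closed ball of radius $n^{-1/3}$ about $\beta_0$. Put $\Delta=\hat\beta-\beta_0$. Moving from $\hat\beta$ toward $\beta_0$ cannot increase $l$, so (14) gives

$$
0\le\Delta^\tau l'(\hat\beta)=O_p(n^{-1/2})\|\Delta\|-\Delta^\tau\{U+o_p(1)\}\Delta.
$$

Since $U$ is positive definite, $\Delta=O_p(n^{-1/2})$. With probability tending to one, $\hat\beta$ is therefore interior to the ball and $l'(\hat\beta)=0$. Then (14) yields

$$
\hat\beta-\beta_0=U^{-1}\sum_hc_h\mathbb P_h\eta_h+o_p(n^{-1/2}), \tag{15}
$$

and (a) follows from Lemma A.1.

**Step 4.** *Proof of* (b). Near $\theta_h$, the functions $u_{hj}$ and $f_{hj}/\rho_h$ are bounded by a multiple of $1+|y|$. Their gradients are bounded by a multiple of $(1+|y|)\{1+g(y)^{1/2}\}$, which is integrable because $E_hY^2<\infty$. They satisfy (10) with $m=b_{hj}$ and $m=f_{hj}$, respectively, so Lemma A.2 applies to both.

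By (11) and (12), the denominator of (6) tends to $\pi_j$ in probability. By (12) and (i), the numerator is

$$
\sum_hc_h\mathbb P_hA_hu_{hj}+D_j^\tau(\hat\beta-\beta_0)+o_p(n^{-1/2})=\sum_hc_h\mathbb P_h\xi_{hj}+o_p(n^{-1/2}),
$$

where the equality uses (15) and $\sum_hc_hE_hb_{hj}=0$. The function $\xi_{hj}$ is square integrable, and (11) gives

$$
E_h(\xi_{hj}\mid Y)=b_{hj}-E_hb_{hj}. \tag{16}
$$

Hence $E_h\xi_{hj}=0$, and Lemma A.1 shows that $\sqrt n(\hat{\bar Y}_j-\mu_j)\to_dN(0,\sigma_j^2)$.

It remains to replace $\mu_j$ by $\bar Y_j$. The difference $\bar Y_j-\mu_j$ is the ratio of the population averages of $(Y-\mu_j)I_j$ and $I_j$. The first average has mean $\sum_h(W_h-c_h)E_hb_{hj}=o(n^{-1/2})$ and variance $O(N^{-1})=o(n^{-1})$. The second tends to $\pi_j$ in probability. So $\bar Y_j-\mu_j=o_p(n^{-1/2})$, which proves the limit in (b).

Finally, (16) and Jensen's inequality give

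$$
\sigma_j^2\ge\pi_j^{-2}\sum_h\gamma_h\operatorname{Var}_h\{(Y-\mu_j)f_{hj}(Y,\beta_0)\},
$$

which proves the last assertion of the theorem. □

## REFERENCES

Breslow, N. E. and Cain, K. C. (1988). Logistic regression for two-stage case-control data. *Biometrika* **75** 11–20.

Che, M., Han, P. and Lawless, J. F. (2022). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817.

Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. *Statist. Sinica* **9** 385–406.

Fang, F., Hong, Q. and Shao, J. (2009). A pseudo empirical likelihood approach for stratified samples with nonresponse. *Ann. Statist.* **37** 371–393.

Fang, F., Hong, Q. and Shao, J. (2010). Empirical likelihood estimation for samples with nonignorable nonresponse. *Statist. Sinica* **20** 263–280.

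Gong, G. and Samaniego, F. J. (1981). Pseudo maximum likelihood estimation: Theory and applications. *Ann. Statist.* **9** 861–869.

Lawless, J. F., Kalbfleisch, J. D. and Wild, C. J. (1999). Semiparametric methods for response-selective and missing data problems in regression. *J. Roy. Statist. Soc. Ser. B* **61** 413–438.

Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

Manski, C. F. and McFadden, D. (1981). Alternative estimators and sample designs for discrete choice analysis. In *Structural Analysis of Discrete Data with Econometric Applications* 2–50. MIT Press, Cambridge, MA.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4** 2111–2245. North-Holland, Amsterdam.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

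Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Ann. Statist.* **10** 475–478.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63** 581–592.

Scott, A. J. and Wild, C. J. (1997). Fitting regression models to case-control data by maximum likelihood. *Biometrika* **84** 57–71.

Wild, C. J. (1991). Fitting prospective regression models to case-control data. *Biometrika* **78** 705–717.
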